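# A SHORT PROOF OF THE LIMITING ALLOCATION FOR SELECTING THE SAFEST DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several designs can be simulated, each fails rarely, and the one that fails least often must be identified. Bhattacharjee and Juneja (2024) describe the optimal division of the simulation budget as the failure probabilities tend to zero. This paper gives a short, self-contained proof of their theorem. After rescaling, the optimality conditions form a monotone system with parameters in a compact cube, so one passage to the limit handles all three of their regimes. The weights that vanish are found from two test points in a minimization, which also give the leading constant. The published statement needs corrections to some coefficients and signs, and to the case where the two smallest failure probabilities are asymptotically equal. The corrected theorem is proved for every instance allowed by the original hypotheses.

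## 1 INTRODUCTION

Suppose that an engineer has simulation models of several designs for a safety-critical system and wants the design least likely to fail. Almost every run ends without a failure, and some models cost more to run than others. The effort needed for a reliable choice is bounded below through a maxmin problem, whose solution assigns a share of the budget to each design, or arm. Theorem 1 of Bhattacharjee and Juneja (2024) describes these shares when failures become rare. Arms whose failure probability is at most of the order of the second smallest have shares given by explicit equations. The other shares vanish at an explicit rate.

First order conditions for such maxmin problems go back to Glynn and Juneja (2004). Garivier and Kaufmann (2016, Theorem 5) reduce them to a monotone scalar equation in best-arm identification, and Kanarios et al. (2024) include sampling costs. The derivation of these conditions below, and the use of monotonicity for uniqueness, follow Garivier and Kaufmann. Their Proposition 6 gives continuity of the optimal weights at instances with a unique best arm, which does not cover a limit in which all means collapse to zero. Bhattacharjee et al. (2023) use a Poisson approximation for rare rewards, and the inequality $q_j\le f_2$ in Appendix C is the analogue of Lemma 1 in their arXiv version. For detecting an odd Poisson process, Vaidhiyan and Sundaresan (2015) observe that the optimal proportions depend only on a ratio of rates, and extend them continuously to equal rates.

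The aim here is to simplify the argument of Bhattacharjee and Juneja (2024), the only earlier one for their theorem that I know of. It is given in outline and rests on five lemmas. These bound the errors in approximate divergences, compare the values of two maxmin problems, identify the vanishing weights, find the order of the value, and compare the two optimizers. A further mean value argument is then needed in each of three regimes.

An example shows why these estimates can be avoided. Take unit costs and failure probabilities $\gamma^3,\gamma^2,\gamma$. All divergences tend to zero with $\gamma$, so the optimality conditions appear to degenerate. After rescaling, however, they depend on $\gamma$ only through three ratios in $[0,1]$, up to factors tending to one. Here all three ratios tend to zero. The rescaled equations still have a unique solution at that point, corresponding to the weights $(1-1/e,\,1/e,\,0)$, so this must be the limit. Other regimes merely lead to other values of the ratios.

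The paper contributes the following. 1) It proves the theorem from the first order conditions and one elementary lemma, with one limiting argument for all regimes and no quantitative stability estimates. 2) It sharpens the order of the vanishing weights to an asymptotic equivalent. 3) It corrects the statement where necessary, without excluding any instance.

Section 2 sets up the maxmin problem. Section 3 states the theorem and the lemma, and Section 4 lists the corrections to the published statement. Complete proofs are in the appendices.

## 2 BACKGROUND

There are $K\ge2$ arms with failure probabilities $0<f_1<f_2\le\dots\le f_K<1$ and fixed costs per sample $c_i>0$. Write $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ and

$$V=\max_{w\ge0,\ \sum_i w_i=1}\ \min_{i\ge2}\ \inf_{f_1<q<f_i}\left\{\frac{w_1}{c_1}d(f_1,q)+\frac{w_i}{c_i}d(f_i,q)\right\}.\tag{1}$$

This is the quantity $V_c^*(\eta)$ in the lower bound $V^{-1}\log(1/(2.4\delta))$ of Bhattacharjee and Juneja (2024) on the expected cost of selecting arm 1 with error probability at most $\delta$. That bound serves only as motivation here.

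**First order conditions:** A positive weight vector is described by its sampling ratios $x_i$, with $x_1=1$:

$$x_i=\frac{c_1w_i}{c_iw_1},\qquad w_i=\frac{c_ix_i}{\sum_l c_lx_l}.\tag{2}$$

The maximum in (1) is attained, and every maximizer $w$ is positive. With $y=c_1V/w_1$ and $q_i=(f_1+x_if_i)/(1+x_i)$, it satisfies

$$y=d(f_1,q_i)+x_id(f_i,q_i)=\min_{f_1<q<f_i}\{d(f_1,q)+x_id(f_i,q)\}\quad(i\ge2),\tag{3}$$

$$\sum_{i\ge2}c_i\frac{d(f_1,q_i)}{d(f_i,q_i)}=c_1.\tag{4}$$

Appendix A rederives these known facts. They also hold with $d$ replaced by the Poisson divergence $D(p,q)=p\log(p/q)-p+q$, where $0\log0=0$, and with $f$ replaced by any rates $0\le a_1<a_2\le\dots\le a_n$.

**Comparison of divergences:** Differentiation in $q$ shows that

$$d(p,q)=\int_p^q\frac{u-p}{u(1-u)}\,du,\qquad D(p,q)=\int_p^q\frac{u-p}{u}\,du.\tag{5}$$

Hence

$$D(p,q)\le d(p,q)\le\frac{D(p,q)}{1-f_K}\qquad(0<p,q\le f_K).\tag{6}$$

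## 3 THE RARE EVENT REGIME

Now let $f_i=f_i(\gamma)$. Assume that, as $\gamma\to0$, we have $f_K\to0$ and the limits $L_{ij}=\lim f_i/f_j\in[0,\infty]$ exist. The source also assumes continuity and monotonicity in $\gamma$ and a polynomial lower bound on $f_1$. These are not needed.

Let $m\ge2$ be the largest index with $L_{2m}>0$. Then $j>m$ exactly when $L_{2j}=0$, and $j\le m$ exactly when $L_{2j}>0$ or $L_{1j}>0$. The three regimes of the source are $\mathbf U_1$ ($L_{12}=0$, $m=2$), $\mathbf U_2$ ($L_{12}=0$, $m>2$) and $\mathbf N$ ($L_{12}>0$). The symbol $\sim$ means that the ratio of the two sides tends to one.

**Theorem 1** Let $w^*=w^*(\gamma)$ attain the maximum in (1). As $\gamma\to0$, the following hold.

(a) We have $V=\Theta\big((f_2-f_1)^2/f_2\big)$ and, for $j>m$,

$$w_j^*\sim\frac{c_jV}{f_j\log(f_j/f_2)}.$$

In particular, $w_j^*=\Theta\Big(\dfrac{f_2}{f_j\log(f_j/f_2)}\Big)$ if $L_{12}<1$.

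(b) For $j\le m$ we have $w_j^*-\hat w_j\to0$, where $(\hat w_1,\dots,\hat w_m)$ is the unique positive vector with sum one that solves the equations below. In them,

$$\hat t_i=\frac{c_1\hat w_i}{c_i\hat w_1+c_1\hat w_i},\qquad \hat q_i=f_1+\hat t_i(f_i-f_1).$$

(i) In $\mathbf U_1$,

$$(c_2\hat w_1+c_1\hat w_2)\log\Big(1+\frac{c_2\hat w_1}{c_1\hat w_2}\Big)=c_2.$$

(ii) In $\mathbf U_2$, the numbers $\dfrac{\hat w_i}{c_i}f_i\log\dfrac1{\hat t_i}$, $2\le i\le m$, are equal, and

$$\sum_{i=2}^m\frac{c_i}{c_1}\,\frac{\hat t_i}{\log(1/\hat t_i)-(1-\hat t_i)}=1.$$

(iii) In $\mathbf N$, the numbers $\dfrac{\hat w_1}{c_1}f_1\log\dfrac{f_1}{\hat q_i}+\dfrac{\hat w_i}{c_i}f_i\log\dfrac{f_i}{\hat q_i}$, $2\le i\le m$, are equal, and

$$\sum_{i=2}^m\frac{c_i}{c_1}\,\frac{f_1\log(f_1/\hat q_i)+\hat t_i(f_i-f_1)}{f_i\log(f_i/\hat q_i)-(1-\hat t_i)(f_i-f_1)}=1.$$

If $L_{12}<1$, then (b) also holds with every $f_i$ in the equations replaced by $L_{i2}$. In that form $\hat w$ is independent of $\gamma$, and $w_j^*\to\hat w_j>0$.

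The proof uses one lemma, stated in the following notation. For $\rho\in[0,1]$ and $x>0$, put $t=x/(1+x)$ and

$$A(\rho,x)=\int_0^t\frac{s\,ds}{\rho+(1-\rho)s},\qquad B(\rho,x)=\int_t^1\frac{(1-s)\,ds}{\rho+(1-\rho)s}.$$

Let $H=A+xB$ and $R=A/B$, and set $H(\rho,0)=R(\rho,0)=0$.

These are rescaled Poisson divergences. Given rates $0\le a_1<a_2\le\dots\le a_n$, define for $i\ge2$

$$\rho_i=\frac{a_1}{a_i},\qquad k_i=a_i(1-\rho_i)^2,\qquad\kappa_i=\frac{k_2}{k_i}\le\frac{a_2}{a_i}\le1.\tag{7}$$

For $q=(a_1+xa_i)/(1+x)$, the substitution $u=a_1+s(a_i-a_1)$ in (5) gives

$$D(a_1,q)=k_iA(\rho_i,x),\qquad D(a_i,q)=k_iB(\rho_i,x).\tag{8}$$

After eliminating $y$, the Poisson versions of (3) and (4) therefore read

$$H(\rho_i,x_i)=\kappa_iH(\rho_2,x_2)\quad(3\le i\le n),\qquad\sum_{i=2}^nc_iR(\rho_i,x_i)=c_1.\tag{9}$$

The lemma shows that this system behaves well on the whole closed cube of parameters, including points that come from no vector of rates.

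**Lemma 1**

(a) The functions $H$ and $R$ are continuous on $[0,1]\times[0,\infty)$ and strictly increasing in $x$. Also $R(\rho,x)\ge x^2$.

(b) For any $\rho_i,\kappa_i\in[0,1]$, system (9) has at most one nonnegative solution. A solution has $x_2>0$, and $x_i=0$ for each $i\ge3$ with $\kappa_i=0$.

**Remark 1** In $\mathbf U_1$ with unit costs, (i) gives $\hat w=(1-1/e,\,1/e)$. Since $H(0,x)=x\log(1/t)$, the limit (11) in Appendix C gives $V\sim f_2/e$. Thus $w_j^*\sim f_2/\big(e f_j\log(f_j/f_2)\big)$ for $j\ge3$.

## 4 CORRECTIONS AND EXAMPLES

Theorem 1 corrects the statement in Bhattacharjee and Juneja (2024) in two respects.

**Coefficients and signs:** The equations above are those that follow from the maxmin problem (1).

- The printed right side of (i) is $c_1c_2$. For $c_1=c_2=c$ it would give $\hat w_2=e^{-c}$, although multiplying all costs by a constant cannot change a maximizer of (1).
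- The first printed equation of (ii) omits the divisors $c_2$ and $c_i$. The second has one $c_2$ in place of $c_i$ and one $\hat w_j$ in place of $\hat w_i$. With unit costs, and this last index corrected, (i) and (ii) agree with the printed versions.
- The first printed ratio in (iii) should equal $c_2/c_i$. The printed sum should start at $i=2$, carry the factors $c_i/c_1$, and have the signs of both linear terms reversed. With the printed signs, every term with $i\ge2$ is negative.

**The case $L_{12}=1$:** The original hypotheses allow this case, and two of the printed conclusions can then fail. Both examples below satisfy those hypotheses for small $\gamma$.

For $f=(\gamma^2,\ \gamma^2+\gamma^3,\ \gamma)$, Theorem 1(a) gives $w_3^*=\Theta(\gamma^3/\log(1/\gamma))$. The printed order is $\gamma/\log(1/\gamma)$. In general the printed order must be multiplied by $(1-f_1/f_2)^2$, so it is correct exactly when $L_{12}<1$.

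For $f=(\gamma,\ \gamma+\gamma^2,\ \gamma+\gamma^2(2+\sin\log\gamma))$, the weights have no limit. Here $\rho_2,\rho_3\to1$, while $\kappa_3$ has both $1$ and $1/9$ as limit points. Since $H(1,x)=t/2$, Appendix C shows that the corresponding subsequential limits satisfy $t_3=t_2>0$ and $t_3=t_2/9>0$, where $t_i=x_i/(1+x_i)$. Thus, when $L_{12}=1$, the vector $\hat w$ must be allowed to depend on $\gamma$ through the $f_i$ in (iii), as it does in Theorem 1(b).

## A PROOF OF THE FIRST ORDER CONDITIONS

The objective in (1) is an infimum of linear functions of $w$. It is therefore upper semicontinuous and attains its maximum. It vanishes if $w_1=0$ (let $q\uparrow f_i$) or if some other $w_i=0$ (let $q\downarrow f_1$).

Let $x>0$. By (5), the $q$-derivative of $d(f_1,q)+xd(f_i,q)$ has the sign of $(q-f_1)+x(q-f_i)$. The minimum $g_i(x)>0$ is thus attained at $q=(f_1+xf_i)/(1+x)$. The $q$-derivative vanishes there, so the chain rule gives $g_i'(x)=d(f_i,q)>0$. At a positive $w$ the objective equals

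$$\frac{\min_{i\ge2}g_i(x_i)}{c_1+\sum_{i\ge2}c_ix_i}>0,$$

so every maximizer is positive.

At a maximizer all the $g_i(x_i)$ are equal. Otherwise, slightly reducing an $x_i$ with nonminimal $g_i(x_i)$ would lower the denominator and preserve the numerator. By (2), the common value is $y=c_1V/w_1$, which proves (3).

Finally, $y$ is a local minimizer of $z\mapsto\big(c_1+\sum_{i\ge2}c_ig_i^{-1}(z)\big)/z$. Setting the derivative to zero gives

$$c_1=\sum_{i\ge2}c_i\Big(\frac{y}{g_i'(x_i)}-x_i\Big)=\sum_{i\ge2}c_i\frac{d(f_1,q_i)}{d(f_i,q_i)},$$

which is (4). Every step applies unchanged to $D$ and rates $a$, including when $a_1=0$. ∎

## B PROOF OF LEMMA 1

(a) The denominator $v(s)=\rho+(1-\rho)s$ satisfies $s\le v(s)\le1$. Dominated convergence gives joint continuity for $x>0$. The bounds

$$A\le t,\qquad (1-t)^2/2\le B\le\log(1/t)$$

show that $H,R\to0$ as $x\to0$, uniformly in $\rho$.

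As $x$ grows, $A$ increases strictly and $B$ decreases, so $R$ increases strictly. Since $t=x(1-t)$, we have $\partial_xA+x\,\partial_xB=0$, and hence $\partial_xH=B>0$. Since $v$ is nondecreasing, $A\ge t^2/(2v(t))$ and $B\le(1-t)^2/(2v(t))$. Thus $R\ge x^2$.

(b) Let $x$ and $x'$ be solutions with $x_2\le x_2'$. The equations for $H$ give $x_i\le x_i'$ for all $i$, and the equation for $R$ then forces $x=x'$. If $x_2=0$, all $x_i$ with $i\ge2$ vanish, contradicting $c_1>0$. If $\kappa_i=0$, then $H(\rho_i,x_i)=0$, so $x_i=0$. ∎

## C PROOF OF THEOREM 1

**Part (b).** Equations (iii) are the Poisson versions of (3) and (4) for $a=(f_1,\dots,f_m)$. The linear terms in (3) cancel because $(q_i-a_1)+x_i(q_i-a_i)=0$. Taking instead $a=(0,f_2,\dots,f_m)$ gives (ii). For $m=2$, (ii) becomes

$$c_1\log(1/\hat t_2)=c_2\hat t_2+c_1(1-\hat t_2)=\frac{c_1c_2}{c_2\hat w_1+c_1\hat w_2},$$

which is (i). The final assertion of the theorem corresponds to $a=(L_{12},\dots,L_{m2})$.

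So in every case the equations say that the ratios $\hat x$ of $\hat w$ solve (9), with $n=m$ and the parameters of $a$. A positive solution exists by Appendix A and is unique by Lemma 1.

From now on, let $\rho_i,k_i,\kappa_i$ denote the quantities (7) for the true vector $f$. For $2\le i\le m$, the parameters of $a$ differ from $\rho_i,\kappa_i$ by $o(1)$. This is trivial if $a=(f_1,\dots,f_m)$. For the other choices, $L_{12}<1$ and both $a_i/a_2$ and $f_i/f_2$ tend to $L_{i2}$ for all $i\le m$. The claim follows because the parameters are scale invariant and continuous at $(L_{12},\dots,L_{m2})$.

By (3), (4), (6) and (8), the ratios $x^*$ of $w^*$ satisfy

$$H(\rho_i,x_i^*)=(1+o(1))\,\kappa_iH(\rho_2,x_2^*)\quad(3\le i\le K),\qquad\sum_{i=2}^Kc_iR(\rho_i,x_i^*)=c_1+o(1).\tag{10}$$

Because $R\ge x^2$, both $x^*$ and $\hat x$ stay bounded. Hence every sequence $\gamma\to0$ has a subsequence along which $(\rho,\kappa,x^*,\hat x)$ converges, say to $(\bar\rho,\bar\kappa,\xi,\hat\xi)$.

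By continuity, $\xi$ and $\hat\xi$ solve (9) with parameters $\bar\rho,\bar\kappa$, for $n=K$ and $n=m$ respectively. For $j>m$ we have $\kappa_j\le f_2/f_j\to0$, so $\xi_j=0$ and arm $j$ contributes nothing to the sum in (9). Thus $(\xi_2,\dots,\xi_m)$ solves the same system as $(\hat\xi_2,\dots,\hat\xi_m)$, and the two are equal by Lemma 1.

By (2), $w_j^*-\hat w_j\to0$ along the subsequence for all $j\le m$. The original sequence was arbitrary, so (b) follows.

**Part (a).** Let $y$ and $q_i$ be as in (3) for $w^*$. Along each subsequence above, $\xi_2>0$ by Lemma 1. Therefore (2), (3), (6) and (8) give

$$\frac V{k_2}\to\frac{H(\bar\rho_2,\xi_2)}{c_1+\sum_{i\ge2}c_i\xi_i}\in(0,\infty),\qquad 1\ge\frac{q_2}{f_2}\ge\frac{x_2^*}{1+x_2^*}\to\frac{\xi_2}{1+\xi_2}>0.\tag{11}$$

Every sequence has such a subsequence, so $V=\Theta(k_2)=\Theta\big((f_2-f_1)^2/f_2\big)$ and $q_2=\Theta(f_2)$.

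Fix $j>m$ and $\varepsilon\in(0,1)$. We test the minimum in (3) twice, using that $d(p,q)$ is convex in $q$ and grows strictly as $q$ moves away from $p$.

First, letting $q\uparrow f_2$ for arm 2 gives $y\le d(f_1,f_2)$. Since $d(f_1,q_j)\le y$, it follows that $q_j\le f_2$. Hence

$$y\ge x_j^*\,d(f_j,q_j)\ge x_j^*\,d(f_j,f_2).$$

Second, take $q=(1-\varepsilon)f_1+\varepsilon q_2$ for arm $j$. Convexity gives $d(f_1,q)\le\varepsilon\, d(f_1,q_2)\le\varepsilon y$. Since $\varepsilon q_2\le q<f_j$,

$$y\le\varepsilon y+x_j^*\,d(f_j,\varepsilon q_2).$$

Now $x_j^*/y=w_j^*/(c_jV)$, so for small $\gamma$ the two bounds give

$$\frac{1-\varepsilon}{d(f_j,\varepsilon q_2)}\le\frac{w_j^*}{c_jV}\le\frac1{d(f_j,f_2)}.\tag{12}$$

For any $q=\Theta(f_2)$, the comparison (6) and $f_j/f_2\to\infty$ yield

$$d(f_j,q)\sim f_j\log(f_j/q)-f_j+q\sim f_j\log(f_j/f_2).$$

This applies to both $q=\varepsilon q_2$ and $q=f_2$. Multiplying (12) by $f_j\log(f_j/f_2)$, and letting first $\gamma\to0$ and then $\varepsilon\to0$, proves the asymptotic equivalent for $w_j^*$. If $L_{12}<1$, then $V=\Theta(f_2)$, which gives the remaining claim of (a). ∎
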